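\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\dd}{\,\mathrm d}

\title{Optimal one-shot learning with perceptrons for correlated Gaussian patterns with unknown eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirscherl, Schottky and Krey found that the Hebb rule keeps a residual generalization error on spatially correlated patterns. We determine how much of this error can be removed by any one-shot rule $J=\sum_\mu f(\xi^\mu,\sigma^\mu)$. The patterns are Gaussian, their correlation matrix has bounded condition number, and the teacher is spread over its eigenvectors. The increment $f$ may depend on all spectral data, but must succeed with probability tending to one for every orientation of the eigenvectors. For $N\to\infty$ inputs and $p=\alpha N^k$ examples we obtain the optimal learning curve exactly. It is a staircase whose $k$-th plateau is the error of $k$ conjugate-gradient steps. The first step is the Hebb curve, which therefore cannot be improved for $N\lesssim p\ll N^2$. The later steps are attained by weighting each example with a polynomial in its squared length. For sign-symmetric binary patterns with unknown order and signs of the sites there are no later steps: measured by the normalized overlap of the fields, the Hebb rule is minimax, up to an overall sign, for all $N$ and $p$.
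\end{abstract}

\section{Introduction}

The simplest way for a student perceptron to learn from $p$ examples $(\xi^\mu,\sigma^\mu)$ is the Hebb rule $J=\sum_\mu\sigma^\mu\xi^\mu$. It is a \emph{one-shot} rule: each example contributes an increment that depends neither on the other examples nor on the current couplings. For uncorrelated patterns on $N$ sites and $p=\alpha N$, its generalization error decays as $1/\sqrt{2\pi\alpha}$ \cite{Vallet}.

Dirscherl, Schottky and Krey \cite{DSK} calculated the learning curve when both the patterns and the teacher have spatial correlations. The Hebbian error then tends in general to a positive limit $\epsilon_\infty$. They also tried Monasson's linear modification of the rule \cite{Monasson}, which requires the correlation matrix $C$ of the patterns. If $C$ is known, the increment $C^{-1}\sigma\xi$ does remove the residual error for Gaussian patterns, since its mean is parallel to the teacher. But the learning curves of \cite{DSK} involve only eigenvalues. Suppose that the student knows all of these, and does not know the eigenvectors. Is $\epsilon_\infty$ then a defect of Hebb's particular increment, or of one-shot learning itself?

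We answer this question for Gaussian patterns, allowing every measurable increment $f(\xi,\sigma)\in\R^N$ and taking the worst case over the eigenvectors. We assume a bounded condition number and a teacher that is spread over the eigenvectors. For $N\lesssim p\ll N^2$, no one-shot rule improves on the Hebbian formulas of \cite{DSK}. At $p\sim N^2$ an explicit rule breaks through $\epsilon_\infty$, and for the two-segment correlations of \cite{DSK} it generalizes perfectly once $p\gg N^2$. In general, each further factor $N$ in the number of examples is worth exactly one step of the conjugate-gradient method. Theorem~\ref{main} gives the whole curve, including the transitions between the plateaus. It follows that, at condition number $\kappa$, the worst-case number of examples needed for a small fixed error $\epsilon$ is $N^k$ with $k\approx\frac12\sqrt\kappa\,\ln(1/\epsilon)$. Any student from the version space needs only $O(N)$ examples \cite{BEHW}.

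Among earlier results on the limits of such rules, Baldi and Sadowski \cite{BS} single out the Hebb rule for Hopfield networks by its invariance under the symmetries of the cube. Daniely and Feldman \cite{DanF} and Dagan and Feldman \cite{DagF} prove exponential lower bounds for learning halfspaces with non-adaptive statistical queries. Their model permits arbitrary processing of the answers, but the bounds rest on specially constructed pattern distributions and do not give a learning curve for Gaussian patterns. Staircases at $p\sim N^k$ are known for kernel machines \cite{DOS}, where they come from higher-order terms of the target. Here the teacher is a simple perceptron.

Several of our tools come from other work. That the length of a Gaussian pattern can help learning was emphasized by Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS} for isotropic single-index models, where it explains the partial-trace estimators of \cite{HSSS,DPLB}. Kong and Valiant \cite{KV} approximate $C^{-1}$ by polynomials and estimate the powers of $C$ from products of \emph{several} examples. We obtain these powers from a \emph{single} example, and prove that the resulting variance is unavoidable. Averaging a rule over a symmetry group is the Hunt--Stein device \cite{LR}. The extremal role of Chebyshev polynomials for conjugate gradients is classical \cite{Greenbaum}. The replica method is not used.

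\section{Basic Definitions}

The patterns $\xi\in\R^N$ are independent centred Gaussian vectors with correlation matrix $C$. The teacher $B$ gives the answer $\sigma=\sign(B\cdot\xi)$. We write
\[
x=\sigma\xi,\qquad h=CB,\qquad |J|_C^2=J\cdot CJ,
\]
and normalize $|B|_C=1$. The answer $\sigma$ is a fair sign independent of $x$. The generalization error of a student $J$ is
\begin{equation}\label{err}
\epsilon(J)=\frac1\pi\arccos\frac{h\cdot J}{|J|_C},\qquad \epsilon(0):=\tfrac12 .
\end{equation}

Let $\lambda_i$ be the eigenvalues of $C$ and $\tilde B_i$ the components of $B$ in an orthonormal eigenbasis. The \emph{teacher weights} $w_i=\lambda_i\tilde B_i^2$ sum to one. Put $\Gamma=\frac12\tr C^2$. We assume that the $\lambda_i$ stay in a fixed compact subinterval of $(0,\infty)$ and that, as $N\to\infty$,
\begin{equation}\label{A}
\Gamma/N\to\gamma,\qquad \sum_iw_i\delta_{\lambda_i}\to w\ \text{ weakly},\qquad \sum_iw_i^2=O(1/N).
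\end{equation}
This holds almost surely for the random teachers of the quasi-segmented systems in \cite{DSK}, provided the pattern and teacher eigenvalues stay in such an interval and have a joint limiting distribution. Their simplest system has two segments, with pattern correlation $c_p$ and teacher correlation $c_t$ in $(-1,1)$. There $\gamma=(1+c_p^2)/2$, and $w$ gives the eigenvalues $1\pm c_p$ the weights
\begin{equation}\label{wpm}
w_\pm=\frac{(1\pm c_p)(1\pm c_t)}{2(1+c_pc_t)} .
\end{equation}

A \emph{one-shot rule} is $J=\sum_{\mu=1}^pf(\xi^\mu,\sigma^\mu)$, where $f:\R^N\times\{\pm1\}\to\R^N$ is measurable. It may depend on $N$, $p$ and all $\lambda_i,w_i$. Unknown eigenvectors mean that the same $f$ must serve for all systems $(UCU^\top,UB)$ with $U\in O(N)$. Rotating back, we see that its error on such a system is $\epsilon(J_U)$, where
\begin{equation}\label{fU}
J_U=\sum_{\mu=1}^pf_U(\xi^\mu,\sigma^\mu),\qquad f_U(\xi,\sigma)=U^\top f(U\xi,\sigma).
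\end{equation}
Thus $\PP$ and $\E$ always refer to the examples of the unrotated system, and $\mathrm dU$ is the Haar probability measure. We call a sequence of rules \emph{regular} if it satisfies the Lyapunov condition
\[
\E|f_U|^4\le o(p)\,\bigl(\E|f_U|^2\bigr)^2<\infty\quad\text{uniformly in }U .
\]
By Gaussian hypercontractivity this holds whenever $|f|^2$ is a polynomial of bounded degree in $\xi$. The Hebb rule, its linear modifications and the rules constructed below are therefore regular.

For a random variable $X$ we write $X=O_*(a_N)$ or $X=o_*(a_N)$ if every fixed moment of $|X|/a_N$ is bounded for large $N$, or tends to zero, respectively. We use the following standard facts. If $A$ has bounded operator norm, then $\xi\cdot A\xi=\tr AC+O_*(\sqrt N)$. If $A$ also has bounded rank, then $\xi\cdot A\xi=O_*(1)$. The reciprocal of a $\chi^2$ variable with $N-O(1)$ degrees of freedom is $O_*(1/N)$. Finally,
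\[
Z=\frac{|\xi|^2-\tr C}{2\sqrt\Gamma}
\]
converges to a standard Gaussian with all moments. The monic Hermite polynomials are denoted by $\He_j$, so that $\E\,\He_j(Z)^2\to j!$.

\section{The optimal learning curve}

For $k\ge1$ and $0<\alpha\le\infty$ define $\epsilon_k(\alpha)\in[0,\frac12)$ by
\begin{equation}\label{curve}
\sin^2\pi\epsilon_k(\alpha)=\min_{q(\lambda)=1+q_1\lambda+\dots+q_k\lambda^k}
\left\{\int q^2\dd w+\frac{\pi\gamma^k}{(k-1)!\,\alpha}\,q_k^2\right\}.
\end{equation}

\begin{theorem}\label{main}
Under the assumptions of Section 2, fix $k\ge1$, let $w$ have at least $k$ points in its support, and let $p/N^k\to\alpha\in(0,\infty]$.
\begin{enumerate}
\item[(a)] There are polynomials $\varphi$ of degree at most $k-1$, depending only on $N,p,\lambda_i,w_i$, such that the rule $f=\sigma\xi\,\varphi(|\xi|^2)$ has $\epsilon(J_U)\to\epsilon_k(\alpha)$ in probability. Its error does not depend on $U$.
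\end{enumerate}
Suppose in addition that $p=o(N^{k+1})$, and fix $\delta>0$.
\begin{enumerate}
\item[(b)] For all large $N$ and every one-shot rule there is a $U$ with
$\PP\{\epsilon(J_U)\ge\epsilon_k(\alpha)-\delta\}\ge10^{-6}$.
\item[(c)] For every regular sequence of rules, $\sup_U\PP\{\epsilon(J_U)\ge\epsilon_k(\alpha)-\delta\}\to1$.
\end{enumerate}
\end{theorem}

Call an error level $\epsilon$ \emph{attainable} if some sequence of one-shot rules has $\inf_U\PP\{\epsilon(J_U)\le\epsilon\}\to1$. By (a) and (b), $\epsilon_k(\alpha)$ is the infimum of the attainable levels. By (a) and (c), it is also the limiting minimax \emph{mean} error of regular rules. The proofs occupy Sections 4 and 5. We first draw some consequences.

\begin{itemize}
\item For $k=1$ the optimal rule is Hebb's, and \eqref{curve} becomes
\[
\cos^2\pi\epsilon_1(\alpha)=\frac{(\int\lambda\dd w)^2}{\int\lambda^2\dd w+\pi\gamma/\alpha}.
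\]
With \eqref{wpm} this is Eq.~(17) of \cite{DSK}, and $\epsilon_1(\infty)$ is their residual error $\epsilon_\infty$, Eq.~(18). Both are thus optimal, the latter in the whole range $N\ll p\ll N^2$.

\item On the plateau $N^k\ll p\ll N^{k+1}$, the quantity $\sin\pi\epsilon_k(\infty)$ is the $|\cdot|_C$-distance from $B$ to the span of $h,Ch,\dots,C^{k-1}h$. This is the error of $k$ conjugate-gradient steps for the equation $CJ=h$, started at zero. It vanishes exactly when $k$ reaches the number of support points of $w$.

\item Two segments with $c_p\neq0$ have just one further step. Express $q_2$ as the second divided difference of $q$ at $0,1+c_p,1-c_p$, and minimize over the two values $q(1\pm c_p)$. For $p=\alpha N^2$ this gives
\begin{equation}\label{two}
\frac1{\sin^2\pi\epsilon_2(\alpha)}=\frac1{\sin^2\pi\epsilon_\infty}+\frac{4\alpha}\pi\left(\frac{1-c_p^2}{1+c_p^2}\right)^2 .
\end{equation}
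\end{itemize}

The worst spectra are described by the Chebyshev polynomials $\mathcal T_k$.

\begin{corollary}
Fix $\kappa>1$, put $\theta_j=\mathcal T_j\bigl(\frac{\kappa+1}{\kappa-1}\bigr)$, and let $\epsilon\in(0,\frac12)$ and $k\ge2$ satisfy $\theta_{k-1}<1/\sin\pi\epsilon<\theta_k$. For every system of Section 2 with spectrum in $[1,\kappa]$, the level $\epsilon$ is attainable with $p=O(N^k)$. For some such system it is not attainable with any $p$ such that $N\le p=o(N^k)$.
\end{corollary}

\begin{proof}
The polynomial $q(\lambda)=\mathcal T_k\bigl(\frac{\kappa+1-2\lambda}{\kappa-1}\bigr)/\theta_k$ shows that $\epsilon_k(\alpha)<\epsilon$ for large $\alpha$, and we apply (a). If $w$ has only $s<k$ support points, we use $\epsilon_s(\infty)=0$ instead.

For the converse, let $\nu_1,\dots,\nu_k$ be the points of $[1,\kappa]$ where $\mathcal T_{k-1}\bigl(\frac{\kappa+1-2\lambda}{\kappa-1}\bigr)=\pm1$, and let $\ell_a$ be their Lagrange polynomials. The numbers $\ell_a(0)$ alternate in sign, so $\sum_a|\ell_a(0)|=\theta_{k-1}$. Give each $\nu_a$ multiplicity $N/k+O(1)$, and spread the teacher weight $|\ell_a(0)|/\theta_{k-1}$ evenly over its eigenvectors. Every $q$ of degree less than $k$ with $q(0)=1$ satisfies
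\[
1=\sum_a\ell_a(0)q(\nu_a)\le\theta_{k-1}\Bigl(\int q^2\dd w\Bigr)^{1/2}.
\]
Hence $\epsilon_j(\alpha)>\epsilon$ for all $j<k$ and all $\alpha\le\infty$. Along a subsequence, (b) applies with one of these $j$.
\end{proof}

\section{Norm-weighted Hebbian learning}

The Hebbian increment has mean proportional to $h$, whereas the student wants $C^{-1}h$. We show that every vector $C^jh$ is the mean of a suitably weighted increment. Put $C_t=(1-2tC)^{-1}C$ and define polynomials $P_j$ of degree $j$ by
\begin{equation}\label{gen}
\sum_{j\ge0}(2t)^jP_j(y)=e^{ty}\Bigl[\frac\pi2\,\det(1-2tC)\;B\cdot C_tB\Bigr]^{1/2}.
\end{equation}
They depend only on the $\lambda_i$ and $w_i$.

For small real $t$, the density of $\xi$ multiplied by $e^{t|\xi|^2}\det(1-2tC)^{1/2}$ is the Gaussian density with correlation matrix $C_t$. Under that density $x$ has mean $\sqrt{2/\pi}\,C_tB/(B\cdot C_tB)^{1/2}$. So $x$ times the right side of \eqref{gen}, taken at $y=|x|^2$, has expectation $(1-2tC)^{-1}h$. Differentiating at $t=0$ gives the exact identity
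\begin{equation}\label{krylov}
\E\bigl[x\,P_j(|x|^2)\bigr]=C^jh .
\end{equation}
For two segments, for example, $2h-Ch=(1-c_p^2)B$. The rule
\[
J=\sum_\mu\sigma^\mu\xi^\mu\bigl(N+4-|h|^2-|\xi^\mu|^2\bigr),
\]
whose weight is proportional to $2P_0-P_1$, therefore has its mean exactly along the teacher.

The price is a large variance. Set $t=s/(2\sqrt\Gamma)$ and $y=|x|^2$ in \eqref{gen}. The right side becomes $\sqrt{\pi/2}\,e^{sZ-s^2/2}$ times a deterministic analytic factor that equals $1+O(N^{-1/2})$ on $|s|\le1$. Hence
\begin{equation}\label{Pj}
P_j(|x|^2)=\sqrt{\pi/2}\;\frac{\Gamma^{j/2}}{j!}\,\bigl(\He_j(Z)+o_*(1)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $\beta=\pi\Gamma^k/((k-1)!\,p)$, and let $q$ minimize $\sum_iw_iq(\lambda_i)^2+\beta q_k^2$ over the polynomials in \eqref{curve}. Since $w$ has at least $k$ support points, the Hessian of this problem has a positive definite limit. Thus the $q_j$ are bounded and the minimum converges to \eqref{curve}. Put
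\[
m=B-q(C)B=-\sum_{j=1}^kq_jC^{j-1}h,\qquad u=h-Cm .
\]
The conditions for the minimum read
\begin{equation}\label{normal}
u\cdot C^jh=0\quad(0\le j\le k-2),\qquad u\cdot C^{k-1}h=-\beta q_k .
\end{equation}
They give $u\cdot m=\beta q_k^2$, so the minimum equals $u\cdot(B-m)+\beta q_k^2=1-h\cdot m$. Therefore
\begin{equation}\label{rho}
h\cdot m=|m|_C^2+\beta q_k^2\to\rho^2,\qquad \rho:=\cos\pi\epsilon_k(\alpha)>0 .
\end{equation}

Our rule, with an irrelevant normalization, is
\[
J^*=\frac1p\sum_\mu x^\mu\varphi(|x^\mu|^2),\qquad \varphi=-\sum_{j=1}^kq_jP_{j-1}.
\]
It satisfies $f_U=f$. By \eqref{krylov}, $J^*=m+\sum_\mu a^\mu$, where $a=(x\varphi-m)/p$ is centred. By \eqref{Pj},
\begin{equation}\label{phi}
\varphi=-\sqrt{\pi/2}\;\frac{\Gamma^{(k-1)/2}}{(k-1)!}\,\bigl(q_k\He_{k-1}(Z)+o_*(1)\bigr).
\end{equation}
Since $|x|_C^2=2\Gamma(1+o_*(1))$ and $N^k=O(p)$, we obtain, uniformly in $e\in\R^N$,
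\begin{equation}\label{amom}
p\,\E|a|_C^2=\beta q_k^2+o(1),\qquad |a|=O_*(p^{-1/2}),\qquad p\,\E(e\cdot a)^2=O(1/N)\,|e|^2 .
\end{equation}

Let $b$ be any centred vector function of one example, and $b'$ an independent copy. Separating the terms $\mu=\nu$ and $\mu\neq\nu$, and using \eqref{amom} and Cauchy--Schwarz, we get
\begin{align}
\Var\Bigl(\sum_{\mu,\nu}Ca^\mu\cdot b^\nu\Bigr)&\le p\,\E(Ca\cdot b)^2+2p^2\,\E(Ca\cdot b')^2\nonumber\\
&\le O(1)\,(\E|b|^4)^{1/2}+O(1/N)\,p\,\E|b|^2 .\label{bil}
\end{align}
For $b=a$ this tends to zero. With \eqref{rho} and \eqref{amom} it follows that
\begin{equation}\label{Jstar}
h\cdot J^*\to\rho^2\quad\text{and}\quad|J^*|_C^2\to\rho^2\quad\text{in probability}.
\end{equation}
By \eqref{err}, $\epsilon(J^*)\to\epsilon_k(\alpha)$.
\end{proof}

\section{General one-shot learning}

From now on $p=o(N^{k+1})$. The lower bound rests on the residual of the rule just constructed,
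\[
\Delta=h-CJ^*=u-\sum_\mu Ca^\mu .
\]
A student that beats $J^*$ by a fixed margin must have positive overlap with $\Delta$. We show first that, on average over $U$, every bounded one-shot rule is nearly orthogonal to $\Delta$. We then convert this statement about means into one about probabilities for arbitrary $f$.

\subsection{Relation to the norm-weighted case}

The first lemma measures how much the length of a pattern reveals about its component along a vector orthogonal to $h,\dots,C^{j-1}h$.

\begin{lemma}\label{ibp}
Fix $j\ge0$. Let $|u|=O(1)$ and $u\cdot C^ih=0$ for $0\le i<j$, and put $d=u\cdot C^jh$. For large $N$ there is a random variable
\[
G=\sqrt{2/\pi}\;d\,\Gamma^{-j/2}\bigl(\He_j(Z)+o_*(1)\bigr)+O_*(N^{-(j+1)/2})
\]
such that $\E[(u\cdot x)\psi]=\E[G\psi]$ for every $\psi=\psi(|x|^2)$ with $\E|x|^2\psi^2<\infty$.
\end{lemma}

\begin{proof}
Both sides are continuous in the norm $(\E|x|^2\psi^2)^{1/2}$, so we may take $\psi$ smooth with compact support.

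If $y\cdot h=0$, then $\sigma$ is constant along the direction $Cy$. Gaussian integration by parts in that direction gives
\begin{equation}\label{s1}
\E[(y\cdot x)\psi]=2\,\E[(Cy\cdot x)\psi'] .
\end{equation}
Let $z=B\cdot\xi$. The function $\chi(z)=e^{z^2/2}\int_z^\infty(|s|-\sqrt{2/\pi})e^{-s^2/2}\dd s$ is bounded and solves $z\chi-\chi'=|z|-\sqrt{2/\pi}$. Integration by parts along $h$ gives
\begin{equation}\label{s2}
\E[(B\cdot x)\psi]=\sqrt{2/\pi}\;\E\psi+2\,\E[\chi(z)(h\cdot\xi)\psi'] .
\end{equation}
Apply \eqref{s1} to $u,Cu,\dots,C^{j-1}u$. Then write $C^ju=dB+y$, where $y\cdot h=0$, and apply \eqref{s2} and \eqref{s1} to the two parts. The result is
\begin{equation}\label{s3}
\E[(u\cdot x)\psi]=2^j\sqrt{2/\pi}\;d\;\E\psi^{(j)}+\E[L\psi^{(j+1)}],
\end{equation}
with $L=2^{j+1}\bigl(d\,\chi(z)\,h\cdot\xi+Cy\cdot x\bigr)=O_*(1)$.

It remains to remove the derivatives from $\psi$. Let $\Pi$ be the orthogonal projector onto $\{B,h,Cy\}^\perp$, and put
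\[
A=\Pi C\Pi,\qquad Q=\xi\cdot A\xi,\qquad D=\frac{A\xi}{2Q}\cdot\nabla .
\]
Then $D|\xi|^2=1$, and $L$ does not depend on $\Pi\xi$. Integrating by parts in the variables $\Pi\xi$ gives $\E\psi^{(i)}=\E[H_i\psi]$ and $\E[L\psi^{(i)}]=\E[LH_i\psi]$, where
\[
H_i=(H_1-D)^i\,1,\qquad H_1=\frac{\xi\cdot C^{-1}A\xi-\tr A}{2Q}+\frac{|A\xi|^2}{Q^2}.
\]
The singularities at $\Pi\xi=0$ have bounded order and codimension at least $N-3$, so they produce no boundary terms for large $N$.

The matrix $C-A$ has bounded rank and norm. Hence $Q=2\Gamma(1+o_*(1))$, and we also have $Q^{-1}=O_*(1/N)$. The first numerator in $H_1$ equals $2\sqrt\Gamma Z+O_*(1)$, and $D$ applied to it gives $1+O_*(1/N)$. Moreover, $D$ maps a quadratic form with bounded matrix to another such form divided by $Q$, so $D^iH_1=O_*(N^{-i})$. For $Y=2\sqrt\Gamma H_1$ and $\tilde D=2\sqrt\Gamma D$ we conclude that
\[
Y=Z+o_*(1),\qquad \tilde DY=1+o_*(1),\qquad \tilde D^iY=o_*(1)\quad(i\ge2).
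\]
Now $(Y-\tilde D)^i1$ is a fixed polynomial in $Y,\tilde DY,\tilde D^2Y,\dots$, whose value at $(Z,1,0,\dots)$ is $\He_i(Z)$. Thus $H_i=(2\sqrt\Gamma)^{-i}(\He_i(Z)+o_*(1))$. By \eqref{s3} we may take $G=2^j\sqrt{2/\pi}\,dH_j+LH_{j+1}$.
\end{proof}

\begin{lemma}\label{orth}
For bounded $f$ put $M(U)=\E[\Delta\cdot J_U]$ and $v^2=p\int\E|f_U|^2\dd U$. Then $\int M(U)\dd U=o(v)$, uniformly in $f$.
\end{lemma}

\begin{proof}
The examples are independent and $a$ is centred, so $M(U)=p\,\E[f_U\cdot(u-Ca)]$. The average $\int f_U\dd U$ commutes with $O(N)$. It is therefore $\xi$ times a function of $|\xi|^2$ and $\sigma$. Since $a$ depends only on $x$, we may also average over $\sigma$ at fixed $x$. This leaves an increment $x\,\psi(|x|^2)$, and $p\,\E|x|^2\psi^2\le v^2$ by Jensen's inequality. Lemma~\ref{ibp} with $j=k-1$, together with \eqref{normal}, gives
\[
\int M\dd U=\E[W\psi],\qquad W=pG-\varphi\,|x|_C^2+x\cdot Cm .
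\]
By the definition of $\beta$ and by \eqref{phi}, the terms $pG$ and $\varphi|x|_C^2$ have the same leading part,
\[
-\sqrt{2\pi}\;\frac{\Gamma^{(k+1)/2}}{(k-1)!}\,q_k\He_{k-1}(Z).
\]
Hence $W=o_*(N^{(k+1)/2})+O_*(pN^{-k/2})$. By Cauchy--Schwarz,
\[
\Bigl|\int M\dd U\Bigr|\le\frac v{\sqrt p}\Bigl(\E\frac{W^2}{|x|^2}\Bigr)^{1/2}
=v\Bigl[o\bigl(\sqrt{N^k/p}\bigr)+O\bigl(\sqrt{p/N^{k+1}}\bigr)\Bigr]=o(v).\qedhere
\]
\end{proof}

\subsection{Self-averaging of rare events}

A general $f$ need not have any moments, and its typical size might vary greatly with $U$. The next lemma will allow us to truncate it at one level for nearly all $U$. We use the Gromov--Milman inequality \cite{GM}: a function on $SO(N)$ that is $\Lambda$-Lipschitz for the geodesic Hilbert--Schmidt metric deviates from its median by more than $r$ on a set of measure at most $2e^{-cNr^2/\Lambda^2}$, where $c>0$ is absolute.

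\begin{lemma}\label{conc}
Fix $\ell>0$ and put $\omega=N^{-\ell}$. For all large $N$ and every measurable $g$ with values in $[0,1]$, the function $\Phi(U)=\E g(U\xi,\sigma)$ and its mean $\bar\Phi=\int\Phi\dd U$ satisfy
\[
|\Phi(U)-\bar\Phi|\le\tfrac14(\bar\Phi+\omega)
\]
outside a set of measure $\omega$.
\end{lemma}

\begin{proof}
Write $g(\xi,\sigma)=g_0(\xi)+\sigma g_1(\xi)$, so that $|g_1|\le g_0\le1$. Split $\Phi=\Phi_0+\Phi_1$ accordingly, and put $F=\Phi_0+\omega$.

\emph{The even part.} The function $F$ depends only on $UCU^\top$, whose law is the same for $O(N)$ and $SO(N)$. Let $\Omega$ be antisymmetric with Hilbert--Schmidt norm one. The derivative of $F(Ue^{t\Omega})$ at $t=0$ is $\E[g_0(U\xi)X]$, where $X=\Omega\xi\cdot C^{-1}\xi$. This is a centred Gaussian quadratic form of bounded variance, so it has uniform exponential tails. Splitting the expectation where $|X|$ equals a large multiple of $\ln N$ bounds the derivative by $O(\ln N)F$. Thus $\ln F$ is $O(\ln N)$-Lipschitz. Let $F_0\ge\omega$ be the median of $F$. The Gromov--Milman inequality with $r=N^{-1/4}$ shows that $F=(1+o(1))F_0$ outside a set of measure $\omega/N$.

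\emph{The odd part.} Fix $U$, and let $O$ run over the $2^N$ sign changes of the eigenbasis of $C$. Then $F(UO)=F(U)$ and
\[
\Phi_1(UO)=\E[g_1(U\xi)\sign(OB\cdot\xi)].
\]
Suppose that $|\Phi_1(UO)|>F(U)/20$ for a fraction greater than $\omega/N$ of all $O$. For independent uniform $O,O'$ we have $OB\cdot CO'B=\sum_i\pm w_i$ with independent signs. By \eqref{A} and Hoeffding's inequality, this exceeds $N^{-1/3}$ in modulus with probability at most $2e^{-cN^{1/3}}$. Drawing at random from the exceptional $O$, we therefore find $n=\lfloor N^{1/10}\rfloor$ of them for which the unit Gaussians $z_i=O_iB\cdot\xi$ have pairwise correlations at most $N^{-1/3}$ in modulus.

With $\eta=nN^{-1/3}$, the density of $(z_i)$ is at most $\bigl(\frac{1+\eta}{1-\eta}\bigr)^{n/2}\le2$ times that of independent centred Gaussians of variance $1+\eta$. Hence
\[
\Sigma=\frac1n\sum_i\sign\Phi_1(UO_i)\,\sign z_i
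\]
satisfies $\PP\{|\Sigma|>1/40\}\le4e^{-n/3200}\le\omega/40$. It follows that
\[
F(U)/20<\E[g_1(U\xi)\Sigma]\le\Phi_0(U)/40+\omega/40=F(U)/40,
\]
a contradiction. Integrating over $U$ shows that $|\Phi_1|\le F/20$ outside a set of measure $\omega/N$.

Together, $|\Phi+\omega-F_0|\le F_0/15$ outside a set of measure $2\omega/N$. Integration gives $|\bar\Phi+\omega-F_0|\le F_0/10$, and the lemma follows.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
We may assume $\delta<\epsilon_k(\alpha)$. Put $\rho'=\cos\pi(\epsilon_k(\alpha)-\delta)>\rho$ and consider the convex cone
\[
\mathcal K=\{J:\ h\cdot J\ge\rho'|J|_C\}.
\]
If the assertion fails, then along a subsequence there are rules with
\[
\PP\{J_U\in\mathcal K\setminus\{0\}\}\ge\theta\quad\text{for all }U .
\]
In case (b), $\theta=1-10^{-6}$, and we put $t=10^{-3}$. In case (c), $\theta>0$ is some constant, the rules are regular, and we put $t=\theta/8$. Constants below may depend on $t$ and $\delta$, but not on $N$ or $U$.

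\medskip\noindent\emph{Step 1: truncation.} Choose a quantile $\tau\ge0$ such that
\[
\int\PP\{|f_U|>\tau\}\dd U\le t/p\le\int\PP\{|f_U|\ge\tau\}\dd U .
\]
Then $\tau>0$, since otherwise $\int\PP\{J_U\ne0\}\dd U\le t<\theta$. Let $\bar f=f\min(1,\tau/|f|)$, and let $\bar J_U$, $M(U)$ and $v$ belong to the rule $\bar f$. We have $v^2\ge t\tau^2$. Apply Lemma~\ref{conc}, with $\ell=k+2$, to the indicator of $|f|>\tau$ and to $|\bar f|^2/\tau^2$. Outside a set of measure $2N^{-k-2}$,
\begin{equation}\label{good}
\PP\{|f_U|>\tau\}\le2t/p,\qquad v^2/2\le p\,\E|\bar f_U|^2\le2v^2 .
\end{equation}
Call such $U$ good. Fix one, and put $V^2=\E|\bar J_U|^2\ge v^2/2$ and $b=\bar f_U-\E\bar f_U$. Since $|b|\le2\tau$,
\begin{equation}\label{bmom}
p\,\E|b|^2\le V^2,\qquad p\,\E|b|^4\le8V^4/t .
\end{equation}

\medskip\noindent\emph{Step 2: the truncated rule still succeeds.} We claim that, for some constant $c>0$,
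\begin{equation}\label{claim}
\PP\bigl\{|\bar J_U|\ge cV\ \text{ and }\ \operatorname{dist}(\bar J_U,\mathcal K)\le p^{-1/4}v\bigr\}\ge c .
\end{equation}

\emph{Case (b).} By \eqref{bmom}, $\E|\bar J_U|^4\le8(V^4+3V^4+8V^4/t)\le96V^4/t$. The Paley--Zygmund inequality gives
\[
\PP\{|\bar J_U|\ge V/2\}\ge3t/512>5\cdot10^{-6}.
\]
Call an example large if its increment is longer than $\tau$. Two or more large examples occur with probability at most $2t^2$. If there is none, then $\bar J_U=J_U$.

If there is exactly one, let $J'$ be the sum of the other increments. Then $\bar J_U$ lies on the segment from $J'$ to $J_U$. Replace the large increment by a fresh independent increment $f'$. For each index, the sum with that example replaced has the law of $J_U$ and is independent of the removed example. So the probability that there is exactly one large example and $J'+f'\notin\mathcal K$ is at most $2t\cdot10^{-6}$. By \eqref{good} and Markov's inequality, $|f'|\le p^{-1/4}v$ with probability $1-o(1)$. If both $J_U$ and $J'+f'$ lie in $\mathcal K$, convexity gives $\operatorname{dist}(\bar J_U,\mathcal K)\le|f'|$.

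The distance condition in \eqref{claim} therefore fails with probability at most
\[
(1+2t)10^{-6}+2t^2+o(1)<4\cdot10^{-6},
\]
which proves \eqref{claim}.

\emph{Case (c).} With probability at least $\theta-2t=3\theta/4$ we have $\bar J_U=J_U\in\mathcal K$. It thus suffices to show, for small fixed $\eta>0$, that
\begin{equation}\label{ball}
\PP\{|\bar J_U|\le\eta V\}=O(\sqrt\eta)+o(1).
\end{equation}
By regularity, \eqref{good} and Cauchy--Schwarz, truncation removes only a fraction $o(1)$ of $\E|f_U|^2$. Hence $p\,\E|b|^4=o(V^4)$. If $p\,\E|b|^2\le\eta V^2$, then $|\E\bar J_U|^2\ge(1-\eta)V^2$, and Chebyshev's inequality gives \eqref{ball}.

Otherwise let $r=\eta V$ and let $\zeta$ be an independent standard Gaussian vector. Symmetrization and $\cos s\le1-s^2/2+s^4/24$ give, at fixed $\zeta$,
\[
\bigl|\E e^{i\zeta\cdot b/r}\bigr|^p\le\min(1,e^{-X+X'})\le e^{-X}+X',\qquad
X=\frac{p\,\E(\zeta\cdot b)^2}{2r^2},\quad X'=\frac{p\,\E(\zeta\cdot b)^4}{3r^4}.
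\]
Averaging over $\zeta$, and using $\det(1+A)\ge1+\tr A$ for positive semidefinite $A$, we obtain
\[
\E e^{-|\bar J_U|^2/(2r^2)}\le\bigl(1+p\,\E|b|^2/r^2\bigr)^{-1/2}+p\,\E|b|^4/r^4\le\sqrt\eta+o(1).
\]
This proves \eqref{ball}, and hence \eqref{claim}.

\medskip\noindent\emph{Step 3: overlap with the residual.} By \eqref{Jstar}, $|J^*|_C\le(\rho+\rho')/2$ with probability $1-o(1)$. Together with \eqref{claim} this shows that, with probability at least $c/2$,
\[
\Delta\cdot\bar J_U\ge h\cdot\bar J_U-|J^*|_C|\bar J_U|_C\ge\tfrac12(\rho'-\rho)|\bar J_U|_C-o(v)\ge c_1V
\]
for a constant $c_1>0$. To pass to the mean, write
\[
\Delta\cdot\bar J_U=u\cdot\bar J_U-\sum_\mu Ca^\mu\cdot\E\bar J_U-\sum_{\mu,\nu}Ca^\mu\cdot b^\nu .
\]
The first term has variance at most $s(U)^2:=p\,\E(u\cdot\bar f_U)^2$. The second has variance $O(V^2/N)$ by \eqref{amom}. The third has variance $o(V^2)$ by \eqref{bil} and \eqref{bmom}. Chebyshev's inequality now yields a constant $c_2>0$ such that
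\begin{equation}\label{Mlow}
M(U)\ge c_2v-O(1)\,s(U)\quad\text{for all good }U .
\end{equation}

For fixed $(\xi,\sigma)$ and Haar-distributed $U$, the law of $\bar f_U(\xi,\sigma)$ is invariant under the orthogonal maps that fix $\xi$. Therefore
\[
\int(u\cdot\bar f_U)^2\dd U\le\Bigl[\frac{(u\cdot\xi)^2}{|\xi|^2}+\frac{|u|^2}{N-1}\Bigr]\int|\bar f_U|^2\dd U .
\]
The bracket is bounded, and it is at most $N^{-1/2}$ except with probability smaller than any power of $1/N$. Since $|\bar f|^2\le v^2/t$ and $p$ is polynomial in $N$, we get $\int s(U)^2\dd U=o(v^2)$.

Finally, $|M(U)|\le p\tau\,\E|\Delta|=O(pv)$ for every $U$. The $U$ that are not good thus contribute $O(pvN^{-k-2})=o(v)$ to $\int M\dd U$. Integrating \eqref{Mlow} gives $\int M\dd U\ge(c_2-o(1))v$, which contradicts Lemma~\ref{orth}.
\end{proof}

\section{Binary patterns}

The patterns in \cite{DSK} are binary. Their Hebbian curve agrees with the Gaussian one, but their length is constant, so the construction of Section 4 is not available. We show that nothing replaces it when the order and the signs of the sites are unknown.

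Let $\xi\in\{\pm1\}^N$ have any distribution that is invariant under $\xi\to-\xi$, with correlation matrix $C$. Let the teacher be fixed, or random and independent of the patterns, with $B\cdot\xi\ne0$ almost surely. Let $U$ in \eqref{fU} run over the signed permutation matrices. As in \cite{DSK}, we measure performance by the normalized overlap $R_U/\sqrt{S_UT}$ of the teacher and student fields, where
\[
R_U=\E[B\cdot CJ_U],\qquad S_U=\E|J_U|_C^2,\qquad T=\E|B|_C^2<\infty .
\]
The ratio is taken to be zero if $S_U=0$. It determines the generalization error when the fields are jointly Gaussian and the overlaps are self-averaging. The following theorem concerns the ratio itself.

\begin{theorem}
Let $R_H,S_H$ be the values for the Hebb rule, which do not depend on $U$, and put $\rho_H=|R_H|/\sqrt{S_HT}$. For all $N$ and $p$, every one-shot rule has a signed permutation $U$ with $R_U/\sqrt{S_UT}\le\rho_H$.
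\end{theorem}

\begin{proof}
Suppose that $R_U>\rho_H\sqrt{S_UT}$ for all $U$, and let $\tilde f$ be the average of the $f_U$. Since $R$ is linear in the rule and $\sqrt S$ is a seminorm, the values for $\tilde f$ satisfy $\tilde R>\rho_H\sqrt{\tilde ST}$.

The signed permutations act transitively on the cube, and the stabilizer of $\xi$ fixes only the multiples of $\xi$. Hence $\tilde f(\xi,\sigma)=a\,x+a'\sigma x$ for two constants $a,a'$. Given $B$ and all $x^\mu$, the $\sigma^\mu$ are independent fair signs. Therefore $\tilde R=aR_H$ and $\tilde S\ge a^2S_H$, so $\tilde R\le\rho_H\sqrt{\tilde ST}$. This is a contradiction.
\end{proof}

\section{Conclusions}

For the Gaussian systems of Section 2 with unknown eigenvectors, the Hebbian learning curve and the residual error of \cite{DSK} are exact limits of one-shot learning as long as $N\lesssim p\ll N^2$. Beyond this range the optimal error follows the staircase \eqref{curve}. For two segments it decreases from $\epsilon_\infty$ to zero along \eqref{two}. The improvement comes entirely from the fluctuations of the pattern length. Binary patterns have none, and for them the Hebbian overlap is minimax at every sample size.

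These results have a definite scope. The optimal rule uses the exact spectral data. The lower bounds refer to the worst orientation, and for rules that are not regular we have proved only a constant failure probability. The student must also be the sum of the increments, or a fixed linear function of such sums. A nonlinear read-out can do better: least squares reaches any fixed error with $O(N)$ examples, but it accumulates the order $N^2$ entries of $\sum_\mu\xi^\mu(\xi^\mu)^\top$. Whether a nonlinear read-out of an additive memory with $o(N^2)$ bits can beat the Hebb curve at $p=\alpha N$ is a question that we leave open.

\end{document}
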